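# A Sharp Converse to the Quantization Bound for Nyström Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The use of cluster centers as Nyström landmarks rests on an upper bound: a small quantization error gives a small approximation error. This paper asks how accurate the approximation can be when the landmarks do *not* quantize the data well. For the Laplacian and inverse distance kernels, we show that a sample at bounded distance $\delta$ from a set of $m$ landmarks has error at least $(1-o(1))\delta/\sqrt{\log m}$ in every dimension, and that the constant 1 is best possible. The resulting converse in Frobenius norm is sharp even for optimal $k$-means centers. In trace norm, $k$-median centers are within a factor $(2+o(1))\sqrt{\log m}$ of the best landmarks, and no quantization objective has a better asymptotic worst case. The lower bounds, with exact constants, extend to all Matérn kernels.

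## 1. Introduction

The Nyström method replaces an $n\times n$ kernel matrix by a matrix of rank at most $m$, built from kernel evaluations at $m$ landmark points (Williams & Seeger, 2001). Its accuracy is decided by where these points are placed.

One family of methods samples the landmarks from the data (Drineas & Mahoney, 2005). Lower bounds for such methods have been proved on specially constructed matrices (Wang & Zhang, 2013). A second family moves the landmarks freely in the input space by gradient descent (Hutchings & Gauthier, 2022; Schreiber, 2026). A third uses clustering. In (Zhang et al., 2008), the Frobenius error $\mathcal E$ is bounded above in terms of the quantization error $e$, the sum of squared distances from the samples to their nearest landmarks. This leads to $k$-means centers, and later to kernel $k$-means++ samples (Oglic & Gärtner, 2017).

An upper bound does not show that quantization is the right objective. Landmarks far from the data might cooperate to do much better. To exclude this, one needs a lower bound valid for every data set and every landmark set.

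The closest results come from scattered data interpolation and Gaussian random fields. For kernels of finite smoothness, the error at a point is bounded below by a power of its distance to the landmarks (Pitt, 1978; Schaback, 1995). Related bounds control inverses of kernel matrices (Narcowich & Ward, 1991). For example, the eigenvalues of the distance matrix of $\delta$-separated points in $\mathbb R^d$ have modulus at least of order $\delta/\sqrt d$ (Ball, 1992). These bounds do not depend on $m$, and they degenerate as $d\to\infty$. This reflects a real phenomenon: Brownian motion indexed by a Hilbert space is determined inside a ball by its values outside (Lévy, 1962). Random projection (Johnson & Lindenstrauss, 1984) suggests replacing $d$ by $\log m$, but in that dimension it distorts distances by constant factors.

We find the exact dimension-free law. Write the kernel as a mixture of Gaussians $e^{-t\|x-y\|^2}$ whose mixing density has a power tail. Then $m$ landmarks at distance at least $\delta$ from a sample can recover the components with

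$$t<\frac{\log m}{\pi\delta^2},$$

and the least possible error is asymptotically the weight of the remaining components. For the Laplacian and inverse distance kernels, both considered by Zhang et al. (2008), and samples at bounded distance from the landmarks, this gives

$$\mathcal E\ \ge\ (1-o(1))\sqrt{e/\log m}. \tag{1}$$

To our knowledge, neither this law nor the resulting approximation ratio of quantization-based landmarks was known.

Section 2 fixes the notation. Section 3 proves the lower bounds and derives a sampling rule. Section 4 constructs matching examples, and Section 5 concludes.

## 2. Nyström Method

Let $\mathcal X=\{x_i\}_{i=1}^n\subset\mathbb R^d$ be the samples, with repetitions allowed. Let $\mathcal Z=\{z_j\}\subset\mathbb R^d$ be any set of at most $m$ landmarks. Put $K_{il}=k(x_i,x_l)$, $E_{ij}=k(x_i,z_j)$ and $W_{jl}=k(z_j,z_l)$. The residual and its two error measures are

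$$\Delta=K-EW^{-1}E',\qquad \mathcal E=\|\Delta\|_F,\qquad \mathcal T=\operatorname{tr}\Delta .$$

If $\varphi$ is a feature map of $k$, then $\Delta$ is the Gram matrix of the components of the $\varphi(x_i)$ orthogonal to all $\varphi(z_j)$. In particular, $\Delta_{ii}=v_{\mathcal Z}(x_i)$, where

$$v_{\mathcal Z}(x)=\min_{c}\Big\|\varphi(x)+\sum_j c_j\varphi(z_j)\Big\|^2. \tag{2}$$

This is also the squared power function, or the Gaussian process posterior variance. It cannot increase when landmarks are added.

We consider kernels of the form

$$k(x,y)=\kappa(\|x-y\|)=\int_0^\infty e^{-t\|x-y\|^2}p(t)\,dt. \tag{3}$$

Throughout, $p$ is a positive continuous probability density on $(0,\infty)$. We assume that, for some $a,\nu>0$, the function $t^{1+\nu}p(t)$ is bounded and tends to $a\nu$ as $t\to\infty$. Thus

$$S(t):=\int_t^\infty p(u)\,du\ \sim\ a\,t^{-\nu}. \tag{4}$$

Section 3.4 verifies this for common kernels. The bandwidth is absorbed into the data, and logarithms are natural.

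## 3. Lower Bounds on the Nyström Error

We first reduce the problem to one complex variable (Section 3.1). We then bound the error at one sample and on the whole matrix (Sections 3.2–3.4), and turn to landmark selection (Section 3.5).

### 3.1. Observation

The optimal coefficients in (2) are hard to control, because landmarks may be arbitrarily close to one another. A rank argument avoids them. It is the mechanism behind the lower bounds for Schur products in (Vybíral, 2020; Khare, 2021).

**Proposition 1.** *For any points $z_0,\dots,z_m$ and reals $c_0,\dots,c_m$, let*

$$F(t)=\sum_{j,l}c_jc_l\,e^{-t\|z_j-z_l\|^2},\qquad G(\zeta)=\sum_j c_j\,e^{-\zeta\|z_j\|^2}.$$

*Then, for $t>0$ and every complex $\zeta$ with $|\zeta-t|\le t$,*

$$G(t)^2\le F(t),\qquad |G(\zeta)|^2\le(m+1)F(t).$$

*Proof.* The kernel $e^{-t\|x-y\|^2}$ has the feature map

$$\psi_t(z)=e^{-t\|z\|^2}\bigoplus_{q\ge0}\sqrt{(2t)^q/q!}\;z^{\otimes q}.$$

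The vector $\sum_jc_j\psi_t(z_j)$ has squared norm $F(t)$, and its coordinate of degree zero is $G(t)$. This gives the first inequality.

The operator $A=\sum_jc_j\psi_{t/2}(z_j)\psi_{t/2}(z_j)'$ has rank at most $m+1$ and satisfies $\|A\|_F^2=F(t)$. Put $w=1-\zeta/t$, and let $U$ multiply the component of degree $q$ by $w^q$. Then $U$ is a contraction, and $\psi_{t/2}(z)'U\psi_{t/2}(z)=e^{-\zeta\|z\|^2}$. Hence $|G(\zeta)|=|\operatorname{tr}(AU)|$ is at most the trace norm of $A$, which is at most $\sqrt{m+1}\,\|A\|_F$. $\square$

Translate the sample $x$ to $z_0=0$. Take $c_0=1$ and the optimal coefficients in (2), so that $v:=v_{\mathcal Z}(x)=\int F(t)p(t)\,dt$. For $\operatorname{Re}\zeta>0$, the condition $|\zeta-t|\le t$ means $t\ge|\zeta|^2/(2\operatorname{Re}\zeta)$. Integrating Proposition 1 therefore gives

$$\int_0^\infty G(t)^2p(t)\,dt\le v,\qquad |G(\zeta)|^2\,S\!\left(\frac{|\zeta|^2}{2\operatorname{Re}\zeta}\right)\le(m+1)\,v. \tag{5}$$

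### 3.2. Approximation Error at a Single Sample

By (5), it suffices to show that $G(t)$ is close to 1 beyond a threshold. We locate the threshold by a harmonic measure estimate in a slit half-plane.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$, $C\ge1$ and $\nu>0$. The following holds for all $T\ge T_0(\varepsilon,C,\nu)$. Let $g(\zeta)=\sum_j b_je^{-\lambda_j\zeta}$ be a finite sum with all $\lambda_j\ge T$, and suppose that*

$$\int_\varepsilon^{1+\varepsilon}|g(u)|\,du\le C,\qquad |g(\zeta)|\le Ce^{\pi T/2}|\zeta|^\nu\quad\text{when }\operatorname{Re}\zeta=\varepsilon. \tag{6}$$

*Then $|g(u)|\le\varepsilon$ for all real $u\ge1+2\varepsilon$.*

*Proof.* On $\operatorname{Re}s>0$, define

$$f(s)=e^{Ts}\,g\big(\varepsilon+\sqrt{1+s^2}\big),$$

using the root with positive real part. The difference $\sqrt{1+s^2}-s$ is bounded there, and $|g(\zeta)|\le e^{-T\operatorname{Re}\zeta}\sum_j|b_j|$. So $f$ is bounded and analytic, and it is continuous up to the boundary. Poisson's inequality for such functions (Garnett, 1981) states that, for real $s>0$,

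$$\log|f(s)|\le\int_{\mathbb R}\log|f(\mathrm iy)|\,P_s(y)\,dy,\qquad P_s(y)=\frac{s}{\pi(s^2+y^2)}.$$

Let $s\ge\varepsilon$. For $|y|>1$, the argument of $g$ is $\varepsilon\pm\mathrm i\sqrt{y^2-1}$, whose modulus is at most $|1+\mathrm iy|$. This range has $P_s$-mass $(2/\pi)\arctan s$, and $\int\log|1+\mathrm iy|\,P_s(y)\,dy=\log(1+s)$. By (6), the range contributes at most

$$T\arctan s+\nu\log(1+s)+\log C.$$

For $|y|<1$, use $P_s\le1/(\pi\varepsilon)$ and $\log|g|\le3|g|^{1/3}$, and substitute $u=\sqrt{1-y^2}$. This range contributes at most

$$\frac6{\pi\varepsilon}\int_0^1\frac{|g(\varepsilon+u)|^{1/3}}{\sqrt{1-u^2}}\,du\le\frac{6C^{1/3}}{\pi\varepsilon}\left(\int_0^1(1-u^2)^{-3/4}du\right)^{2/3},$$

by Hölder's inequality. Consequently, with $C'$ depending only on $C$ and $\varepsilon$,

$$\log\big|g\big(\varepsilon+\sqrt{1+s^2}\big)\big|\le-T(s-\arctan s)+\nu\log(1+s)+C'.$$

On $s\ge\varepsilon$, the function $s-\arctan s$ is at least a positive multiple of $s$. The right side therefore tends to $-\infty$ uniformly as $T\to\infty$. Finally, $\varepsilon+\sqrt{1+\varepsilon^2}\le1+2\varepsilon$. $\square$

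We can now prove the main lower bound.

**Proposition 3.** *There is a sequence $\epsilon_m\to0$, depending only on the kernel, with the following property. In any dimension and for any $\delta>0$, if $|\mathcal Z|\le m$ and every landmark is at distance at least $\delta$ from $x$, then*

$$v_{\mathcal Z}(x)\ \ge\ (1-\epsilon_m)\,S\!\left(\frac{\log m}{\pi\delta^2}\right). \tag{7}$$

*Proof.* Put $T=(\log m)/\pi$ and $\tau=T/\delta^2$. Fix $\varepsilon\in(0,1)$ and $\tau_0>0$, and first suppose that $\tau\ge\tau_0$. We may assume $v\le S(\tau)$. Below, $C$ denotes constants depending only on $\varepsilon$, $\tau_0$ and the kernel.

On $[\varepsilon\tau_0/2,\infty)$, the density $p(t)$ lies between two positive multiples of $t^{-1-\nu}$. Hence, for $u\ge\varepsilon/2$,

$$\tau p(\tau u)\ge S(\tau)u^{-1-\nu}/C,\qquad S(\tau u)\ge S(\tau)u^{-\nu}/C. \tag{8}$$

Combining (5) and (8) gives

$$\int_\varepsilon^{1+\varepsilon}G(\tau u)^2du\le C,\qquad |G(\tau\zeta)|\le C\sqrt m\,|\zeta|^\nu\quad\text{when }\operatorname{Re}\zeta=\varepsilon.$$

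The function $g(\zeta)=1-G(\tau\zeta)$ is an exponential sum with exponents $\tau\|z_j\|^2\ge T$. Since $\sqrt m=e^{\pi T/2}$, it satisfies (6). For $m$ large in terms of $\varepsilon$, $\tau_0$ and the kernel, Proposition 2 shows that $G(t)\ge1-\varepsilon$ for all $t\ge(1+2\varepsilon)\tau$. By (5),

$$v\ge(1-\varepsilon)^2S((1+2\varepsilon)\tau)\ge(1-\varepsilon)^2(1-C_0\varepsilon)S(\tau).$$

Here $C_0$ does not depend on $\varepsilon$, because $p(t)$ is comparable to $t^{-1-\nu}$ on $[\tau_0,\infty)$. As $\varepsilon$ is arbitrary, (7) holds uniformly for $\tau\ge\tau_0$.

If $\tau<\tau_0$, decrease $\delta$ until $\tau=\tau_0$. The hypothesis is preserved, so $v\ge(1-o(1))S(\tau_0)$. Since $S\le1$ and $S(\tau_0)\to1$ as $\tau_0\to0$, the bound is uniform over all $\delta$. $\square$

The upper bound of Zhang et al. (2008) also involves $W^{-1}$, which the same estimate controls.

**Proposition 4.** *If at most $m$ landmarks have pairwise distances at least $\delta$, then, uniformly in $d$ and $\delta$,*

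$$\lambda_{\min}(W)\ge(1-o(1))\,S\!\left(\frac{2\log m}{\pi\delta^2}\right).$$

*Proof.* Form $F$ from the landmarks and a unit eigenvector $c$ for $\lambda=\lambda_{\min}(W)$. Then $F\ge0$ on $(0,\infty)$ and $\lambda=\int Fp$. Put $T=(2/\pi)\log m$, $\tau=T/\delta^2$ and $g(\zeta)=1-F(\tau\zeta)$.

The exponents of $g$ are at least $T$. On the right half-plane, $|g|\le(\sum_j|c_j|)^2\le m=e^{\pi T/2}$. If $\tau\ge\tau_0$ and $\lambda\le S(\tau)$, then (8) gives the integral condition in (6). Proposition 2 yields $\lambda\ge(1-\varepsilon)S((1+2\varepsilon)\tau)$ for large $m$. Let $\varepsilon$ and $\tau_0$ tend to zero as in the previous proof. $\square$

### 3.3. Approximation Error of the Whole Kernel Matrix

Since $v_{\mathcal Z}\le1$, any converse must truncate very large distances. Fix $D\ge1/2$ and define

$$e_s(\mathcal Z)=\sum_{i=1}^n\min\{\operatorname{dist}(x_i,\mathcal Z),D\}^s.$$

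When all samples are within $D$ of the landmarks, $e_2$ is the quantization error $e$, and $e_1$ is the $k$-median cost.

**Proposition 5.** *For every data set and every set of at most $m$ landmarks,*

$$\mathcal E\ge(1-o(1))\,a\Big(\frac{\pi}{\log m}\Big)^{\nu}\sqrt{e_{4\nu}},\qquad \mathcal T\ge(1-o(1))\,a\Big(\frac{\pi}{\log m}\Big)^{\nu}e_{2\nu}. \tag{9}$$

*The terms $o(1)$ tend to zero as $m\to\infty$, at a rate depending only on $D$ and the kernel.*

*Proof.* For each $x_i\notin\mathcal Z$, apply Proposition 3 with $\delta=\min\{\operatorname{dist}(x_i,\mathcal Z),D\}$. The argument of $S$ is at least $(\log m)/(\pi D^2)$, so (4) applies uniformly. Then use $\mathcal E^2\ge\sum_i\Delta_{ii}^2$ and $\mathcal T=\sum_i\Delta_{ii}$. $\square$

### 3.4. The Constants Under Different Kernels

The Matérn kernel of any order $\nu>0$ has

$$p(t)=\frac{t^{-1-\nu}e^{-1/(4t)}}{4^\nu\,\Gamma(\nu)},\qquad a=\frac1{4^\nu\,\Gamma(\nu+1)}.$$

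The case $\nu=1/2$ is the Laplacian kernel $\kappa(r)=e^{-r}$, with $a=1/\sqrt\pi$ and $S(t)=\operatorname{erf}(1/(2\sqrt t))$.

The inverse distance kernel $\kappa(r)=(1+r)^{-1}=\int_0^\infty e^{-s}e^{-sr}ds$ has

$$p(t)=\frac{t^{-3/2}}{2\sqrt\pi}\int_0^\infty s\,e^{-s-s^2/(4t)}\,ds,$$

so again $\nu=1/2$ and $a=1/\sqrt\pi$. For these two kernels, the first bound in (9) is (1).

A simpler argument gives a bound for every $m$, with a weaker constant.

**Proposition 6.** *For the Laplacian kernel, $1\le|\mathcal Z|\le m$ and $\delta=\operatorname{dist}(x,\mathcal Z)$,*

$$v_{\mathcal Z}(x)\ge\frac34\operatorname{erf}\!\left(\frac{\delta}{2\sqrt{4+\log m}}\right).$$

*Proof.* Let $\delta>0$, $T=4+\log m$ and $g(\zeta)=1-G(\zeta/\delta^2)$. We may assume $v\le S(T/\delta^2)$. On the line $\operatorname{Re}\zeta=1/2$, (5) and the concavity of $\operatorname{erf}$ give

$$|1-g(\zeta)|^2\le(m+1)\max\{1,|\zeta|/\sqrt T\}\le2m\,|1+\zeta/2|.$$

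The function $g(\zeta)e^{\zeta-1/2}(1+\zeta/2)^{-1/2}$ is bounded and analytic to the right of this line. By the maximum principle, its modulus there is at most $(1+\sqrt2)\sqrt m$. So for $u\ge T$,

$$|g(u)|\le(1+\sqrt2)\,e^{-7/2}\sqrt{\big(3+\tfrac12\log m\big)/m}<0.13.$$

Now (5) gives $v\ge0.87^2\,S(T/\delta^2)$. $\square$

The Gaussian kernel $e^{-r^2}$ lies outside our class and has no converse with logarithmic loss. Let $m$ landmarks coalesce at the origin along the line through a sample $x$ of norm $\delta$. Their feature span tends to the degrees $q<m$ of $\psi_1$ on that line. The error at $x$ thus tends to $e^{-2\delta^2}\sum_{q\ge m}(2\delta^2)^q/q!\le(2\delta^2)^m/m!$.

### 3.5. Sampling Procedure

The converse lets us compare cluster centers with all other landmark sets, including those found by continuous optimization.

**Proposition 7.** *For the Laplacian or inverse distance kernel, let $\mathcal Z^*$ minimize $e_1$ among sets of at most $m$ points. Then every $\mathcal Z\subset\mathbb R^d$ with $|\mathcal Z|\le m$ satisfies*

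$$\mathcal T(\mathcal Z^*)\le(2+o(1))\sqrt{\log m}\;\mathcal T(\mathcal Z).$$

*Proof.* A single landmark at distance $\delta$ leaves the error $1-\kappa(\delta)^2\le\min\{2\delta,1\}$. Hence $\mathcal T(\mathcal Z^*)\le2e_1(\mathcal Z^*)\le2e_1(\mathcal Z)$, and (9) applies. $\square$

If the data have diameter at most $D$, ordinary $k$-median centers minimize $e_1$, since centers can be projected onto the convex hull. A solution whose cost is within a factor $\alpha$ of the minimum loses only the further factor $\alpha$.

The exponent in the objective matters. Take $N\ge2$ copies each of $0$ and $\delta$ on the line, together with the points $1$ and $1+2\delta\sqrt N$. For small $\delta$, optimal 3-means merges the two repeated points. Its Laplacian trace error is then at least of order $N\delta$, by Proposition 6. The landmarks $\{0,\delta,1\}$ have error at most $4\delta\sqrt N$. Thus $k$-means has no guarantee of this kind that is independent of $n$.

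## 4. Worst-Case Examples

This section shows that the constants in Propositions 3, 5 and 7 cannot be improved.

### 4.1. Approximating a Step Function

We need a function that is close to 1 up to the threshold of Proposition 2 and close to 0 beyond it.

**Proposition 8.** *Fix $\nu>0$. For $T\ge2$, there are real signed measures $\mu_T$ on $[1,\infty)$, with total variation $\|\mu_T\|\le CT^Ce^{\pi T/2}$, whose Laplace transforms $g_T$ satisfy*

$$|g_T(u)-\mathbf 1_{u<T}|\le|r_T(u)|+CT^{-\nu}\quad(u>0),\qquad \int_0^\infty r_T(u)^2\,\frac{du}{u^{1+\nu}}=o(T^{-\nu})$$

*for some functions $r_T$, as $T\to\infty$. The constant $C$ depends only on $\nu$.*

*Proof.* We use the Macdonald function of imaginary order $\mathrm iT$ and its Mellin transform (Olver et al., 2010, 10.32.9 and 10.43.19):

$$B(u)=\int_0^\infty e^{-u\cosh\theta}\cos(T\theta)\,d\theta,$$

$$M(w)=\int_0^\infty u^{w-1}B(u)\,du=2^{w-2}\,\Gamma\Big(\frac{w+\mathrm iT}2\Big)\Gamma\Big(\frac{w-\mathrm iT}2\Big),\qquad\operatorname{Re}w>0.$$

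Fix an integer $\ell\ge1+\nu/2$, and set

$$h(u)=\frac1{M(\ell)}\int_u^\infty s^{\ell-1}B(s)\,ds,\qquad r_T(u)=h(u)-\mathbf 1_{u<T}.$$

Since $h(0)=1$, the function $r_T$ is $O(u^\ell\log(1/u))$ at zero. It decays exponentially at infinity. Its Mellin transform is $(M(\ell+w)/M(\ell)-T^w)/w$, first for $\operatorname{Re}w>0$ by integration by parts, and then for $\operatorname{Re}w>-\ell$ by continuation. Plancherel's identity on the line $w=-\nu/2+\mathrm iy$ gives

$$T^\nu\int_0^\infty r_T(u)^2\,\frac{du}{u^{1+\nu}}=\frac1{2\pi}\int_{\mathbb R}\left|\frac{M(\ell+w)}{T^wM(\ell)}-1\right|^2\frac{dy}{|w|^2}. \tag{10}$$

For fixed $w$, Stirling's formula gives $\Gamma(\xi+w/2)/\Gamma(\xi)\sim\xi^{w/2}$ at $\xi=(\ell\pm\mathrm iT)/2$. Thus $M(\ell+w)/M(\ell)\sim T^w$, and the integrand tends to zero.

For domination, use $|\Gamma(b+\mathrm iy)|\asymp(1+|y|)^{b-1/2}e^{-\pi|y|/2}$, valid for each fixed $b>0$. It gives $M(\ell)\asymp T^{\ell-1}e^{-\pi T/2}$. With $\beta=\ell-1-\nu/2\ge0$ and $y_+=\max\{|y|-T,0\}$, it also gives

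$$\left|\frac{M(\ell+w)}{T^wM(\ell)}\right|\le C\left(\frac{(1+|y+T|)(1+|y-T|)}{T^2}\right)^{\beta/2}e^{-\pi y_+/2}\le C(3+y_+)^\beta e^{-\pi y_+/2}.$$

This is uniformly bounded, and $|w|^{-2}$ is integrable. So (10) tends to zero.

It remains to pass from $h$ to the Laplace transform of a finite measure. Integrating the definition of $B$ gives

$$h(u)=\frac{(\ell-1)!}{M(\ell)}\sum_{j=0}^{\ell-1}\frac{u^j}{j!}\int_0^\infty e^{-u\cosh\theta}\frac{\cos(T\theta)}{(\cosh\theta)^{\ell-j}}\,d\theta.$$

Each integral is the transform of a measure on $[1,\infty)$ of total variation at most $\pi/2$.

Put $R=T^{1+\nu}$, $b(u)=(1+u/R)^{-1}$ and $g_T=h\,b^\ell$. The function $b$ is the transform of an exponential distribution. Hence $u^jb^\ell=R^j(1-b)^jb^{\ell-j}$ is the transform of a measure on $[0,\infty)$ of total variation at most $(2R)^j$. Taking convolutions produces $\mu_T$ with the stated support and norm. Finally, $|g_T-\mathbf 1_{u<T}|\le|r_T|+\ell T/R$. $\square$

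### 4.2. A Single Sample

**Proposition 9.** *Fix $\delta>0$, and let $d=d_m$ satisfy $d/\log m\to\infty$. There are sets $\mathcal Y_m\subset\mathbb R^d$ of $m$ points, at distances greater than $\delta$ from the origin and from one another, such that*

$$v_{\mathcal Y_m}(0)=(1+o(1))\,S\!\left(\frac{\log m}{\pi\delta^2}\right).$$

*Proof.* Fix $\eta\in(0,1)$, and put $T=(1-\eta)(\log m)/\pi$ and $\rho=(1+\eta)\delta^2$. Independently for $j=1,\dots,m$, draw $s_j$ from $|\mu_T|/\|\mu_T\|$ and a standard Gaussian vector $\gamma_j\in\mathbb R^d$. Let $\sigma_j$ be the sign of $\mu_T$ at $s_j$. The landmarks are

$$z_j=\sqrt{\rho s_j/d}\;\gamma_j.$$

We use the feature map $\varphi(z)=e^{\mathrm i\langle\omega,z\rangle}$, with values in $L^2$ of the law of $\omega=\sqrt{2t}\,\gamma$. Here $t$ has density $p$, and $\gamma$ is an independent standard Gaussian vector. Write $X=\|\gamma\|^2/d$.

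The random vectors $\|\mu_T\|\sigma_j\varphi(z_j)$ are independent and have norm $\|\mu_T\|$. Their common mean is the function

$$\int e^{-\rho s\|\omega\|^2/(2d)}\,\mu_T(ds)=g_T(\rho tX).$$

Approximating $\varphi(0)=1$ by their average gives

$$\mathbb E\,v_{\mathcal Z}(0)\le\mathbb E\big(1-g_T(\rho tX)\big)^2+\|\mu_T\|^2/m. \tag{11}$$

The last term is $O(T^{2C}m^{-\eta})=o(T^{-\nu})$.

Each positive moment of $X$ is bounded uniformly in $d$, and $X\to1$ in probability. Since $t^{1+\nu}p(t)$ is bounded, the density of $\rho tX$ is $O(u^{-1-\nu})$, uniformly in $d$. Moreover, $T^\nu S(T/(\rho X))=O(X^\nu)$ is uniformly integrable, so

$$\Pr(\rho tX\ge T)=\mathbb E\,S\big(T/(\rho X)\big)\sim a(\rho/T)^\nu.$$

By Proposition 8, the $L^2$ distance between $1-g_T(\rho tX)$ and the indicator of this event is $o(T^{-\nu/2})$. The right side of (11) is therefore $(1+o(1))\,a(\rho/T)^\nu$.

Given the $s_j$, each squared distance among $0,z_1,\dots,z_m$ is distributed as $X$ times a number at least $\rho$. The chi-squared tail bound gives $\Pr(X\le1/(1+\eta))\le e^{-cd}$, with $c=c(\eta)>0$. So all distances exceed $\delta$ with probability at least $1-m^2e^{-cd}\to1$. Some outcome in this event has

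$$v_{\mathcal Z}(0)\le(1+o(1))\Big(\frac{1+\eta}{1-\eta}\Big)^\nu S\!\left(\frac{\log m}{\pi\delta^2}\right).$$

Let $\eta$ tend to zero sufficiently slowly. The reverse inequality is Proposition 3. $\square$

For the Laplacian kernel, lowering the error at a sample to $\theta\delta$ without coming closer than $\delta$ thus takes $\exp((1+o(1))/\theta^2)$ landmarks as $\theta\to0$, when the dimension is unrestricted.

The kernel matrix of $\mathcal Y_m\cup\{0\}$ has smallest eigenvalue at most $v_{\mathcal Y_m}(0)$. Hence Proposition 4 is sharp up to the factor $2^\nu$.

### 4.3. Optimal Cluster Centers

**Proposition 10.** *There are data sets whose globally optimal $k$-means centers, $m$ in number, attain both bounds in (9) up to a factor $1+o(1)$.*

*Proof.* Fix $\delta<D$, and take the set $\mathcal Y\subset\mathbb R^d$ of Proposition 9 with $\lfloor(m-1)/2\rfloor$ points. In $\mathbb R^d\times\mathbb R$, put $x_\pm=(0,\pm\delta)$ and

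$$\mathcal Z=\{0\}\cup(x_++\mathcal Y)\cup(x_-+\mathcal Y).$$

Add one distant point if needed to make $|\mathcal Z|=m$. The origin is the unique nearest landmark to each of $x_\pm$. The data consist of $x_+$, $x_-$ and $N$ copies of every point of $\mathcal Z$.

For large $N$, each cell of an optimal clustering contains exactly one of the repeated points. As $N\to\infty$, the cost of such a partition tends to the sum of squared distances from $x_\pm$ to the repeated points in their cells. So both $x_\pm$ join the origin, and the centroids are exactly $\mathcal Z$. In particular, $e_s=2\delta^s$.

The residual $\Delta$ vanishes outside the $2\times2$ block of $x_\pm$. Put $v_*=a(\pi\delta^2/\log m)^\nu$. Both diagonal entries are $(1+o(1))v_*$, by Propositions 3 and 9. Applying Proposition 3 once more gives

$$\Delta_{++}-\Delta_{+-}^2/\Delta_{--}=v_{\mathcal Z\cup\{x_-\}}(x_+)\ge(1-o(1))v_*.$$

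Hence $\Delta_{+-}=o(v_*)$. It follows that $\mathcal E\sim\sqrt2\,v_*$ and $\mathcal T\sim2v_*$. $\square$

The last example shows that changing the quantization objective cannot improve Proposition 7.

**Proposition 11.** *Take the Laplacian or inverse distance kernel. Let $f$ be continuous and nondecreasing on $[0,\infty)$, strictly increasing near zero, with $f(0)=0$. There are data sets on which every minimizer $\mathcal Z^*$ of $\sum_if(\operatorname{dist}(x_i,\mathcal Z))$ over $|\mathcal Z|\le m$ satisfies*

$$\mathcal T(\mathcal Z^*)\ge(2-o(1))\sqrt{\log m}\;\mathcal T(\mathcal Z^\circ)>0$$

*for some set $\mathcal Z^\circ$ of $m$ landmarks.*

*Proof.* Fix $\delta>0$ such that $f$ is strictly increasing on $[0,2\delta]$. Let $\mathcal Y=\mathcal Y_{m-2}$, and choose two distant points $b,b'$ with $\|b-b'\|=\delta$. The data consist of $0$, $b'$ and $N$ copies of every point of $\mathcal Y\cup\{b\}$.

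The set $\mathcal Y\cup\{b,0\}$ has cost at most $f(\delta)$. A minimizer must therefore have a landmark within $\delta$ of the origin. It must also have a landmark near each repeated point, at a distance tending to zero as $N\to\infty$. Since $\mathcal Y$ lies outside the closed ball of radius $\delta$, these account for all $m$ landmarks when $N$ and $\|b\|$ are large.

Let $N,\|b\|\to\infty$ with $m$ fixed. The $m-1$ landmarks away from $b$ remain bounded and separated, so their kernel matrix has a bounded inverse. Their kernel values with $b'$, and with the landmark near $b$, tend to zero. Thus

$$\mathcal T(\mathcal Z^*)\ge v_{\mathcal Z^*}(b')\to1-\kappa(\delta)^2.$$

On the other hand, $\mathcal Z^\circ=\mathcal Y\cup\{b,b'\}$ has

$$0<\mathcal T(\mathcal Z^\circ)\le v_{\mathcal Y}(0)\sim\delta/\sqrt{\log m}.$$

Since $(1-\kappa(\delta)^2)/\delta\to2$ as $\delta\to0$, it suffices to let $\delta$ decrease slowly with $m$. $\square$

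## 5. Conclusion

For Matérn and related kernels, an accurate Nyström approximation requires landmarks that quantize the data well. The landmarks can gain only a power of $\log m$ by acting jointly, and we have determined both the power and its constant. For the Laplacian and inverse distance kernels, this identifies $k$-median as an asymptotically best quantization objective in trace norm.

Two constants remain undetermined. Our examples need $d/\log m\to\infty$, so the exact law for $d$ proportional to $\log m$ is open. The bound on $\lambda_{\min}(W)$ also leaves a gap of $2^\nu$.

## References

Ball, K. (1992). Eigenvalues of Euclidean distance matrices. *Journal of Approximation Theory*, 68, 74–82.

Drineas, P., & Mahoney, M. W. (2005). On the Nyström method for approximating a Gram matrix for improved kernel-based learning. *Journal of Machine Learning Research*, 6, 2153–2175.

Garnett, J. B. (1981). *Bounded analytic functions*. Academic Press.

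Hutchings, M., & Gauthier, B. (2022). Local optimisation of Nyström samples through stochastic gradient descent. arXiv:2203.13284.

Johnson, W. B., & Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 189–206.

Khare, A. (2021). Sharp nonzero lower bounds for the Schur product theorem. *Proceedings of the American Mathematical Society*, 149, 5049–5063.

Lévy, P. (1962). Le déterminisme de la fonction brownienne dans l'espace de Hilbert. *Annales scientifiques de l'École Normale Supérieure*, 79, 377–398.

Narcowich, F. J., & Ward, J. D. (1991). Norms of inverses and condition numbers for matrices associated with scattered data. *Journal of Approximation Theory*, 64, 69–94.

Oglic, D., & Gärtner, T. (2017). Nyström method with kernel k-means++ samples as landmarks. *Proceedings of the 34th International Conference on Machine Learning*.

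Olver, F. W. J., Lozier, D. W., Boisvert, R. F., & Clark, C. W. (Eds.). (2010). *NIST handbook of mathematical functions*. Cambridge University Press.

Pitt, L. D. (1978). Local times for Gaussian vector fields. *Indiana University Mathematics Journal*, 27, 309–330.

Schaback, R. (1995). Error estimates and condition numbers for radial basis function interpolation. *Advances in Computational Mathematics*, 3, 251–264.

Schreiber, J. (2026). Spectral landmarks: Alignment of landmark kernel translates with the leading eigenfunctions of a kernel operator. arXiv:2611.20336.

Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 368, 107140.

Wang, S., & Zhang, Z. (2013). Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *Journal of Machine Learning Research*, 14.

Williams, C., & Seeger, M. (2001). Using the Nyström method to speed up kernel machines. *Advances in Neural Information Processing Systems 13* (pp. 682–688).

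Zhang, K., Tsang, I. W., & Kwok, J. T. (2008). Improved Nyström low-rank approximation and error analysis. *Proceedings of the 25th International Conference on Machine Learning*.
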